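\documentclass[11pt]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\PSD}{\mathcal{S}_+}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\td}{td}
\newcommand{\rankpsd}{\rank_{\textup{psd}}}
\newcommand{\rankpsdC}{\rank_{\textup{psd}}^{\CC}}
\newcommand{\rk}[1]{\rank_{#1}}
\newcommand{\rkC}[1]{\rank_{#1}^{\CC}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
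\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}

\title{Trading Size for Rank in Positive Semidefinite Factorizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A nonnegative matrix of positive semidefinite rank $k$ has a factorization
$M_{ij}=\trace(A_iB_j)$ by $k\times k$ positive semidefinite matrices. We ask how far the
ranks of the factors can be lowered if their size may grow to an arbitrary function of $k$.
We show that ranks at most $a$ for the $A_i$ and at most $b$ for the $B_j$ can always be
reached if and only if $ab\ge k(k+1)/2$. In that case the size needed is
$\Theta(k^2/\min(a,b,k))$. Otherwise there are $N\times N$ integer matrices that need size
$\Omega(\sqrt N)$. The obstruction comes from the Lefschetz hyperplane theorem and
Stiefel--Whitney classes. We also find the thresholds for nonnegative and Hermitian
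factorizations, and a sharp rank inequality that holds in every semidefinite lift of a
convex body.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Solutions of low rank play a special role in semidefinite programming. They are cheap to
store, they give short sum of squares certificates, and in quantum information they describe
states that mix only a few pure states. A familiar way to lower a rank is to pass to a larger
space. For instance, every mixed state is part of a pure state on a bigger system.

In a \emph{positive semidefinite (psd) factorization} there are two ranks to control at once.
Such a factorization of a nonnegative matrix $M\in\RR^{p\times q}$ consists of $k\times k$
real psd matrices $A_i$ and $B_j$ with
\[
M_{ij}=\trace(A_iB_j),\qquad i=1,\dots,p,\quad j=1,\dots,q.
\]
The least possible size $k$ is the \emph{psd rank} of $M$, the quantity that governs
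semidefinite lifts of polytopes \cite{GPT13}. The survey of Fawzi, Gouveia, Parrilo, Robinson
and Thomas \cite{FGPRT} records two facts about the ranks of the factors. The first, due to
Lee and Theis \cite{LT12}, is that ranks $O(\sqrt q)$ for the $A_i$ and $O(\sqrt p)$ for the
$B_j$ can be reached without changing the size. This gives no information when $M$ is large
compared to its psd rank. The second concerns the \emph{square root rank} \cite{GRT13}, which
is the least size of a factorization whose factors all have rank at most one. The ``prime
matrices'' of \cite[Example~5.18]{FGPRT} have psd rank two and unbounded square root rank.

This paper is about the range in between. \emph{If the size of the factors may be any
function of the psd rank $k$, how small can their ranks be made?} One might guess that rank
two is already enough, since the prime matrices exploit the fact that a number has only two
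square roots, whereas it is a sum of two squares in a continuum of ways. One might also guess
that rank $k$ cannot be avoided. Both guesses are wrong. The answer is
\[
\left\lceil\sqrt{k(k+1)/2}\,\right\rceil\approx k/\sqrt2 .
\]
More generally, row factors of rank at most $a$ and column factors of rank at most $b$ can be
guaranteed exactly when $ab\ge\binom{k+1}{2}$. For every such pair we determine the size
needed, up to an absolute constant.

Bounds on the ranks of the factors have been imposed before. They appear as ``inner ranks''
in the algorithms of Vandaele, Glineur and Gillis \cite{VGG18}. Lee and Wei \cite{LW14} proved
an exponential lower bound on the square root rank of the correlation polytope. Hermitian
factors of rank one lead to the phaseless rank of Goucha and Gouveia \cite{GG21}. The work
closest to ours is that of Bhardwaj \cite{Bha26}, who proves lower bounds for slack matrices
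when the ranks on one side are restricted. A restriction on one side costs at most a quadratic
increase in size (see \cite[Proposition~2.5]{Bha26}), so the threshold studied here does not
arise there. To our knowledge, no pair other than $(a,b)=(1,1)$ was known to force an
unbounded increase. The theorems of Fawzi \cite{Faw19} and Averkov \cite{Ave19} concern a
different restriction, in which all factors share a block diagonal structure with small blocks.

\subsection{Paper outline}
Section~\ref{sec:def} states the main theorem and relates factors of bounded rank to sums of
Hadamard squares. In Section~\ref{sec:upper} we construct factorizations above the threshold,
by cutting up a triangular matrix and packing the pieces into a rectangle.

The next two sections prove the lower bound. Section~\ref{sec:topology} shows that a general
linear combination of $n$ independent functions on a real variety is not a sum of $n-1$
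squares. Section~\ref{sec:lower} turns this into a bound for finite matrices.

In Section~\ref{sec:relations} we compare the ranks obtained from different pairs $(a,b)$,
treat nonnegative and Hermitian factorizations, and give the consequence for lifts of convex
bodies. Section~\ref{sec:open} lists some questions that remain open.

\section{Definition and first properties}\label{sec:def}

We write $\PSD^k$ for the cone of $k\times k$ real psd matrices,
$\langle A,B\rangle=\trace(AB)$, and $[k]=\{1,\dots,k\}$. The norm $\|\cdot\|$ is the Frobenius
norm and $\circ$ is the entrywise product. The nonnegative rank, psd rank and Hermitian psd
rank are denoted by $\rank_+$, $\rankpsd$ and $\rankpsdC$. Matrices $M$ to be factored are
nonnegative and nonzero.

\subsection{Factors of bounded rank}

\begin{definition}
For positive integers $a$ and $b$, let $\rk{a,b}(M)$ be the least $m$ for which there are
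$A_i,B_j\in\PSD^m$ with
\[
M_{ij}=\langle A_i,B_j\rangle,\qquad \rank A_i\le a,\qquad \rank B_j\le b
\]
for all $i,j$. Define $\rkC{a,b}(M)$ in the same way using Hermitian psd matrices.
\end{definition}

The square root rank is $\rk{1,1}$ \cite[Proposition~6.2]{FGPRT}, and
\[
\rankpsd(M)\le\rk{a,b}(M)\le\rk{1,1}(M)\le\min(p,q).
\]
The worst-case cost of the rank restriction is
\[
f(k;a,b)=\sup\{\rk{a,b}(M)\;:\;\rankpsd(M)\le k\},
\]
where $M$ ranges over matrices of all dimensions. The following is our main result.

\begin{theorem}\label{thm:main}
Let $k,a,b$ be positive integers, and put $n=\binom{k+1}{2}$ and $\mu=\min(a,b,k)$.
\begin{itemize}
\item[(i)] If $ab<n$, then $f(k;a,b)=\infty$. In fact, for every $N\ge n$ there is an
$N\times N$ matrix $M$ with positive integer entries such that $\rankpsd(M)=k$ and
\[
\rk{a,b}(M)\ge\sqrt{\frac{N}{2ab}}-n .
\]
\item[(ii)] If $ab\ge n$, then
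\[
\frac{n}{\mu}\;\le\; f(k;a,b)\;\le\;\min\left(n+(\mu-1)k,\ C\,\frac{k^2}{\mu}\right),
\]
where $C$ is an absolute constant.
\end{itemize}
\end{theorem}

\begin{example}
Take $a=b$. For $k\le4$ we have $(k-1)^2<\binom{k+1}{2}$, so no bounded increase in size
brings the ranks below $k$. The first gain occurs at $k=5$, where rank four is enough. At
$k=8$ rank six is enough, and $ab=n=36$. In general the least admissible rank
$\lceil\sqrt n\,\rceil$ is reached with factors of size $O(k)$, while one less cannot be
reached with any size depending only on $k$. $\lozenge$
\end{example}

\subsection{Sums of Hadamard squares}
Writing $A_i=U_iU_i^T$ and $B_j=V_jV_j^T$, we see that $\rk{a,b}(M)\le m$ if and only if
\begin{equation}\label{eq:UV}
M_{ij}=\|U_i^TV_j\|^2\quad\text{for some }U_i\in\RR^{m\times a},\ V_j\in\RR^{m\times b}.
\end{equation}
The right side is a sum of $ab$ squares. This suggests the quantity
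\[
h_s(M)=\min\Big\{\sum_{t=1}^s\rank F_t\;:\;M=\sum_{t=1}^sF_t\circ F_t,\ \ F_t\in\RR^{p\times q}\Big\},
\]
which is nonincreasing in $s$.

\begin{proposition}\label{prop:hadamard}
For all $M$, $a$ and $b$,
\[
\rk{a,b}(M)\le h_{ab}(M)\le ab\,\rk{a,b}(M),\qquad
\rkC{a,b}(M)\le h_{2ab}(M)\le 4ab\,\rkC{a,b}(M).
\]
\end{proposition}

\begin{proof}
Each of the $ab$ entries of $U_i^TV_j$ in \eqref{eq:UV}, viewed as a function of $(i,j)$, is
a matrix of rank at most $m$. This gives the second inequality. For the first, index the
matrices $F_t$ by the pairs $t=(c,d)\in[a]\times[b]$ and take rank factorizations
$(F_t)_{ij}=u_{ti}^Tv_{tj}$. Form $U_i$ by stacking the blocks $u_{ti}e_c^T$, and $V_j$ by
stacking the blocks $v_{tj}e_d^T$. Then the $(c,d)$ entry of $U_i^TV_j$ is $(F_t)_{ij}$.

In the Hermitian case $M_{ij}=\|U_i^*V_j\|^2$ with complex $U_i,V_j$. The real and imaginary
parts of the entries give $2ab$ real matrices of rank at most $2m$. Conversely, apply the
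stacking construction to the $ab$ complex matrices $F_{2t-1}+\sqrt{-1}\,F_{2t}$.
\end{proof}

\subsection{Lower semicontinuity}
The proof that psd rank is lower semicontinuous \cite[Theorem~2.12 and Lemma~6.4]{FGPRT}
respects the ranks of the factors.

\begin{lemma}\label{lem:closed}
The set of $p\times q$ matrices of the form \eqref{eq:UV}, for fixed $m,a,b$, is closed.
\end{lemma}

\begin{proof}
Given a factorization, let $S=\sum_iA_i$ and let $Q$ be the pseudoinverse of $S^{1/2}$.
Replace $A_i$ by $QA_iQ$ and $B_j$ by $S^{1/2}B_jS^{1/2}$. Ranks do not increase. Inner
products are unchanged, because the range of $A_i$ lies in that of $S$. The new factors
satisfy $\trace A_i\le m$ and $\trace B_j=\sum_iM_{ij}$. Thus a convergent sequence of
matrices has a bounded sequence of factorizations. Any limit point is a factorization of the
limit matrix that obeys the same rank bounds.
\end{proof}

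\section{Reducing the ranks of the factors}\label{sec:upper}

In this section we prove the upper bounds in Theorem~\ref{thm:main}(ii). Say that a
matrix-valued function $G$ on $\PSD^k\times\PSD^k$ has \emph{width} at most $m$ if
$G(A,B)=U(A)^TV(B)$, where $U(A)$ and $V(B)$ have $m$ rows. Width is subadditive under sums
and differences. It does not increase when we take a submatrix, permute rows or columns, or
insert zero rows or columns. By \eqref{eq:UV}, to prove $f(k;a,b)\le m$ it is enough to find
an $a\times b$ function $G$ of width at most $m$ with $\|G(A,B)\|^2=\langle A,B\rangle$.

\subsection{Triangular factors}
For each $A\in\PSD^k$ fix a \emph{lower} triangular $L$ with $A=LL^T$. For each
$B\in\PSD^k$ fix an \emph{upper} triangular $R$ with $B=RR^T$. Then $F(A,B)=L^TR$ satisfies
\begin{equation}\label{eq:triangular}
\|F\|^2=\langle A,B\rangle,\qquad F_{ij}=\sum_{i\le l\le j}L_{li}R_{lj}.
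\end{equation}
In particular $F$ is supported on the triangle $T_k=\{(i,j):1\le i\le j\le k\}$, which has
$\binom{k+1}{2}$ cells. It remains to move these entries into an $a\times b$ array while
keeping the width small.

\begin{example}
For $k=2$, identity \eqref{eq:triangular} reads
\[
\langle A,B\rangle=\left\|\begin{bmatrix}L_{11}&L_{21}&L_{22}\end{bmatrix}
\begin{bmatrix}R_{11}&R_{12}&0\\0&R_{22}&0\\0&0&R_{22}\end{bmatrix}\right\|^2,
\]
so $f(2;1,3)\le3$. For $a=1$ our construction is the known conversion to rank one factors on
one side, with a triangular factor as in \cite[Proposition~2.5]{Bha26}. $\lozenge$
\end{example}

\begin{definition}
A \emph{tile} of $T_r$ is a nonempty set $(I\times J)\cap T_r$, where $I,J\subseteq[r]$ are
intervals, taken as small as possible. Its \emph{cost} is $\max J-\min I+1$. A \emph{packing}
of $T_r$ in an $h\times w$ box is a partition of $T_r$ into tiles, together with an injection
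$T_r\to[h]\times[w]$ that has the form $(i,j)\mapsto(\alpha(i),\beta(j))$ on each tile. Here
$\alpha$ and $\beta$ are injective and depend on the tile. The cost of a packing is the sum
of the costs of its tiles.
\end{definition}

The cost of a tile lies between $|I|$ and $r$. By \eqref{eq:triangular}, the cost of a tile
of $T_k$ bounds the width of the submatrix $F_{I,J}$. Moving these submatrices according to
$\alpha$ and $\beta$ and adding them, we get
\begin{equation}\label{eq:packing}
f(k;a,b)\le\text{the cost of any packing of $T_k$ in an $a\times b$ box.}
\end{equation}

\subsection{Packing a triangle}

\begin{lemma}\label{lem:rows}
If $hw\ge|T_r|$, then $T_r$ has a packing in an $h\times w$ box of cost at most
$|T_r|+(h-1)r$.
\end{lemma}

\begin{proof}
The rows of $T_r$ are tiles of total cost $|T_r|$. Write them one after another into the box,
line by line. There are at most $h-1$ line breaks. Each splits at most one tile and adds at
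most $r$ to the cost.
\end{proof}

To do better we move many rows at a time.

\begin{lemma}\label{lem:bands}
Let $g\ge12$ and $g\lambda\ge|T_r|+12g$. There are integers $0\le r'\le r$ and
$1\le w'\le\min(\lambda,3g)$ with
\begin{equation}\label{eq:room}
gw'\ge|T_{r'}|+3(g+w')
\end{equation}
such that the first $r-r'$ rows of $T_r$ can be packed in a $g\times\lambda$ box, using at
most $r/g$ tiles and avoiding the last $w'$ columns. A vertical cut of the box splits at most
two of these tiles, and the parts are again tiles.
\end{lemma}

\begin{proof}
Suppose $r\ge2g$. Take the first $g$ rows as one tile and the next $g$ rows as another, and
map them by
\[
(i,j)\mapsto(i,\ r+1-j)\qquad\text{and}\qquad(i,j)\mapsto(2g+1-i,\ j+r-2g+1)
\]
respectively. In line $i$ of the box, the first tile occupies columns $1,\dots,r+1-i$ and the
second occupies columns $r+2-i,\dots,2r-2g+1$. So together they fill a box of height $g$
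exactly. The remaining rows form a copy of $T_{r-2g}$, shifted along the diagonal. Repeat,
working from left to right, until a copy of $T_{r'}$ with $r'<2g$ is left. The claim about
cuts holds because the maps $\beta$ are monotone.

The number $\ell$ of unused columns satisfies $g\ell\ge|T_{r'}|+12g$. Put $w'=\min(\ell,3g)$,
so that $3(g+w')\le12g$. If $w'=\ell$, then \eqref{eq:room} follows at once. If $w'=3g$, it
follows from $|T_{r'}|\le2g^2$ and $12g\le g^2$.
\end{proof}

\begin{lemma}\label{lem:recursion}
If $hw\ge|T_r|+3(h+w)$, then $T_r$ has a packing in an $h\times w$ box of cost at most
$100(h+w)$.
\end{lemma}

\begin{proof}
We use induction on $h+w$. The reflection $(i,j)\mapsto(r+1-j,r+1-i)$ preserves tiles and
their costs and exchanges rows with columns, so we may assume $h\le w$. Note that
$r^2\le2hw$, and hence $r\le h+w$. If $h<48$, Lemma~\ref{lem:rows} gives a cost of at most
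$47w+47(h+w)$.

Otherwise put $g=\lfloor h/4\rfloor\ge12$, so that $h\le5g$. Take four disjoint $g\times w$
strips of the box and lay them end to end. The resulting $g\times4w$ box has area at least
$(h-3)w\ge|T_r|+12g$, so Lemma~\ref{lem:bands} applies to it. Cutting it back into four strips
adds at most six tiles. The cost so far is at most
\[
r\,(r/g+6)\le10w+6(h+w)\le16(h+w).
\]
Since $w'\le3g\le w$, the last $w'$ columns lie in a single strip. By \eqref{eq:room} and
induction, the remaining copy of $T_{r'}$ can be packed there at a cost of at most
$100(g+w')\le100h\le50(h+w)$.
\end{proof}

Lemma~\ref{lem:recursion} leaves some cells empty, and there are none to spare when
$ab=|T_k|$. We get around this by holding back the entries of $F$ near the diagonal. They have
bounded width, so they can be placed one at a time in whatever cells are left.

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}(ii)]
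By transposition we may assume $a\le b$. If $a\ge k$, then $f(k;a,b)\le k$ and we are done.
So let $\mu=a<k$. Lemma~\ref{lem:rows} and \eqref{eq:packing} give
$f(k;a,b)\le n+(a-1)k$. This is at most $2k^2$, which also proves the second bound when $a<24$.

Now let $24\le a<k$, and let $E=\{(i,j)\in T_k:j-i<24\}$. Then $|E|=24k-276\ge12a$, and the
shift $(i,j)\mapsto(i,j+24)$ maps $T_{k-24}$ onto $T_k\setminus E$. Hence
$ab\ge|T_{k-24}|+12a$. Apply Lemma~\ref{lem:bands} with $g=a$ and $\lambda=b$, and then
Lemma~\ref{lem:recursion} to the remaining triangle. This packs $T_{k-24}$ in the $a\times b$
box at a cost of at most $k^2/a+400a\le401k^2/a$.

Consider a tile of this packing, with intervals $I,J$ and cost $c$. The submatrix
$F_{I,J+24}$ has width at most $c+24\le25c$. Besides zeros and the entries indexed by the
shifted tile, it contains at most $24|I|\le24c$ entries indexed by $E$. Each of those has width
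at most $24$. Subtracting them leaves a function of width at most $601c$ that is supported on
the shifted tile. Move these functions as the packing prescribes and add them. At least $|E|$
cells of the box are still empty, and we put the entries of $F$ indexed by $E$ into distinct
empty cells. The result $G$ has $\|G\|=\|F\|$ and width at most
\[
601\cdot401\,\frac{k^2}{a}+24|E|=O(k^2/a).\qedhere
\]
\end{proof}

\section{Sums of squares on a real variety}\label{sec:topology}

Counting dimensions cannot prove Theorem~\ref{thm:main}(i), since the psd matrices of size $m$
and rank one already form a set of dimension $m$. We need an obstruction that does not weaken
as $m$ grows, and we find one in the topology of complex points. Lower bounds on numbers of
squares obtained from complex conjugation go back to Dai, Lam and Peng \cite{DLP80}. Benoist
\cite{Ben17} uses powers of the class $\omega$ below, together with Lefschetz theorems, in his
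work on Hilbert's 17th problem. The idea of studying a semidefinite lift through sums of
squares on an auxiliary variety is due to Scheiderer \cite{Sch18}.

We use the following form of the Lefschetz hyperplane theorem. Here $\PP^d$ is complex
projective space.

\begin{theorem}[Hamm and L\^e \cite{HL73}; see also {\cite[Chapter~1, \S6]{Dim92}}]\label{thm:HL}
Let $D\subset\PP^d$ be a hypersurface, where $d\ge1$. For all hyperplanes $H$ in a nonempty
Zariski open set, the pair $(\PP^d\setminus D,\ H\setminus D)$ is $(d-1)$-connected.
\end{theorem}

\begin{proposition}\label{prop:squares}
Let $W\subseteq\CC^e$ be an irreducible affine variety defined over $\RR$. Let
$\varphi:W\to\CC^n$, with $n\ge2$, be given by real polynomials, and suppose that $d\varphi$
has rank $n$ at a smooth real point $\xi$ of $W$ with $\varphi(\xi)\neq0$. Then, for all
$y\in\RR^n$ outside a proper algebraic subset, the function $y^T\varphi$ on $W$ is not a sum
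of $n-1$ squares of real polynomials.
\end{proposition}

\begin{proof}
Put $d=n-1$ and let $\sigma$ denote complex conjugation. All cohomology has coefficients in
$\mathbb Z/2$.

\smallskip
\emph{Step 1: reduction to a covering space.}
The map $\psi=[\varphi]$ from $W\setminus\varphi^{-1}(0)$ to $\PP^d$ is a submersion at $\xi$.
Choose an affine subspace $\Lambda\subseteq\CC^e$ through $\xi$, defined over $\RR$, whose
direction is a complement of $\ker d\psi_\xi$ in $\CC^e$. Then $\Lambda$ meets $W$
transversally at $\xi$, and $\psi$ restricted to $W\cap\Lambda$ is a local isomorphism at
$\xi$. Let $W'$ be the unique irreducible component of $W\cap\Lambda$ through $\xi$, with the
zeros of $\varphi$ removed. It is invariant under $\sigma$.

The map $\psi:W'\to\PP^d$ is a dominant morphism between irreducible varieties of the same
dimension. So there is a hypersurface $D\subset\PP^d$ such that
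\[
X=W'\setminus\psi^{-1}(D)
\]
is smooth and $\psi:X\to\PP^d\setminus D$ is a finite unramified covering. Enlarging $D$, we
may assume that $D$, and hence $X$, is invariant under $\sigma$. The real points of $W'$ near
$\xi$ are mapped onto an open subset of $\RR\PP^d$, and no such set lies in $D$. Therefore
$\sigma$ has a fixed point in $X$.

For all $y\in\RR^n$ outside a proper algebraic subset, the equation $y^Tz=0$ defines a
hyperplane $H$ that satisfies Theorem~\ref{thm:HL}. Fix such a $y$ and put
$Z=X\cap\psi^{-1}(H)$. By homotopy lifting, the pair $(X,Z)$ is $(d-1)$-connected. In
particular $Z$ is nonempty.

\smallskip
\emph{Step 2: a nonzero cohomology class.}
Let $X_\sigma=(X\times S^\infty)/\sigma$ and $Z_\sigma=(Z\times S^\infty)/\sigma$, where
$\sigma$ acts on the sphere antipodally. Let $\omega\in H^1(X_\sigma)$ be the pullback of the
generator of $H^1(\RR\PP^\infty)$. A fixed point of $\sigma$ gives a section of
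$X_\sigma\to\RR\PP^\infty$, so all powers of $\omega$ are nonzero. The pair
$(X_\sigma,Z_\sigma)$ is $(d-1)$-connected, because its double cover is. Thus
$H^{d-1}(X_\sigma,Z_\sigma)=0$, the restriction map in degree $d-1$ is injective, and
\begin{equation}\label{eq:omega}
\omega^{d-1}\ne0\quad\text{in }H^{d-1}(Z_\sigma).
\end{equation}

\smallskip
\emph{Step 3: a short sum of squares makes this class vanish.}
Suppose that $y^T\varphi=g_1^2+\dots+g_d^2$ on $W$, with real polynomials $g_t$. Since $\psi$
is a local isomorphism on $X$, the function $y^T\varphi$ on $X$ vanishes to order exactly one
along $Z$. Hence the $g_t$ have no common zero on $Z$. Let $P,Q:Z\to\RR^d$ be the real and
imaginary parts of $(g_1,\dots,g_d)$. On $Z$ we have $\sum_tg_t^2=0$, which says that
\[
\|P\|=\|Q\|\ne0,\qquad P^TQ=0.
\]
This is already impossible if $d=1$, so let $d\ge2$.

Since the $g_t$ have real coefficients, $P(\sigma z)=P(z)$ and $Q(\sigma z)=-Q(z)$. So $\sigma$
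acts freely on $Z$, and the projection $Z_\sigma\to Z/\sigma$ is an isomorphism on cohomology.
It identifies $\omega$ with the first Stiefel--Whitney class of the real line bundle $\ell$
associated with the double cover $Z\to Z/\sigma$. Inside the trivial bundle $\RR^d$ over
$Z/\sigma$, the vector $P$ spans a trivial line bundle and $Q$ spans a copy of $\ell$. The
orthogonal complement $\mathcal E$ of these two lines has rank $d-2$. By the Whitney product
formula \cite[\S4]{MS74}, its total Stiefel--Whitney class is
\[
w(\mathcal E)=(1+\omega)^{-1}=1+\omega+\omega^2+\cdots.
\]
The classes of a bundle vanish above its rank, so $\omega^{d-1}=0$. This contradicts
\eqref{eq:omega}.
\end{proof}

\begin{example}
For $n=3$ the argument is elementary once Theorem~\ref{thm:HL} is known. The curve $Z$ is
connected. If $y^T\varphi=g_1^2+g_2^2$, then $g_1/g_2=\pm\sqrt{-1}$ at each point of $Z$. The
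sign must be constant, yet conjugation reverses it. For every $n$, the map
$\varphi(z)=(z_1^2,\dots,z_n^2)$ on $\CC^n$ shows that $n-1$ cannot be replaced by $n$ in the
proposition. $\lozenge$
\end{example}

\section{Lower bounds for generic matrices}\label{sec:lower}

A factorization of a finite matrix does not come with a variety $W$. We will obtain one as the
Zariski closure of a single row factor over a suitable field. For a subfield $K\subseteq\RR$
and a real vector $\xi$, let $\td(\xi/K)$ be the transcendence degree of $K(\xi)$ over $K$. We
call $x\in\RR^n$ \emph{generic over $K$} if $\td(x/K)=n$.

\subsection{One row and one column}
The next lemma says that a short sum of squares forces an algebraic relation between a row
factor and a column factor.

\begin{lemma}\label{lem:dependence}
Let $1\le s<n$, and let $F_1,\dots,F_s$ be polynomials with rational coefficients in
$\alpha+\beta$ variables. Let $\xi=(x,u)\in\RR^n\times\RR^\alpha$ and
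$\eta=(y,v)\in\RR^n\times\RR^\beta$ satisfy
\[
x^Ty=\sum_{t=1}^sF_t(u,v)^2 .
\]
If each of $x$ and $y$ is generic over $K\subseteq\RR$, then $\td(\eta/K(\xi))<\td(\eta/K)$.
\end{lemma}

\begin{proof}
Replacing $K$ by its algebraic closure in $\RR$ changes no transcendence degree, and makes
$K(\xi)$ a regular extension of $K$. Suppose that the two transcendence degrees are equal, so
that $K(\xi)$ and $K(\eta)$ are free over $K$. We use two standard properties of regular
extensions \cite[Chapter~VIII, \S4]{Lan02}. First, the polynomials over $K$ that vanish at
$\xi$ define a variety $W\subseteq\CC^{n+\alpha}$ that is irreducible over $\CC$. Second,
freeness implies that $K(\xi)$ and $K(\eta)$ are linearly disjoint over $K$.

Let $\varphi:W\to\CC^n$ be the projection to the first $n$ coordinates. It is dominant because
$x$ is generic. By generic smoothness, the points where $W$ is singular or $d\varphi$ has rank
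less than $n$ form a proper closed subset of $W$. This subset is defined over $K$, so it does
not contain $\xi$. Also $\varphi(\xi)=x\ne0$. Thus Proposition~\ref{prop:squares} applies to
$W$ and $\varphi$.

For real vectors $y',v'$ consider the polynomial
\[
G_{y',v'}(\mathbf x,\mathbf u)=\mathbf x^Ty'-\sum_{t=1}^sF_t(\mathbf u,v')^2
\]
in the variables $(\mathbf x,\mathbf u)$. Write $G_{y,v}=\sum_lc_lg_l$, where the $g_l$ are
polynomials over $K$ and the $c_l\in K(\eta)$ are linearly independent over $K$. We have
$G_{y,v}(\xi)=0$, so linear disjointness gives $g_l(\xi)=0$ for every $l$. Hence $G_{y,v}$
vanishes on all of $W$, and $y$ belongs to
\[
\Omega=\{y'\in\RR^n\;:\;G_{y',v'}\text{ vanishes on $W$ for some }v'\in\RR^\beta\}.
\]
By the Tarski--Seidenberg theorem, $\Omega$ is described by the signs of finitely many nonzero
polynomials over $K$. None of them vanishes at the generic point $y$, so $\Omega$ contains a
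neighborhood of $y$. But for every $y'\in\Omega$ the function $y'^T\varphi$ is a sum of
$s\le n-1$ squares on $W$. This contradicts Proposition~\ref{prop:squares}.
\end{proof}

\subsection{Many rows and columns}
Transcendence degrees were used to bound the size of lifts of generic polytopes in
\cite{FRT12,GRT15}. Here we use them as a potential function, revealing the row factors one at
a time. The scheme is modeled on correlation rounding \cite{BRS11}, with transcendence degree
in place of entropy.

\begin{theorem}\label{thm:generic}
Let $x_1,\dots,x_N,y_1,\dots,y_N\in\RR^n$ be vectors whose $2Nn$ coordinates are algebraically
independent over $\QQ$. Let $s<n$ and $F_1,\dots,F_s$ be as in Lemma~\ref{lem:dependence}. If
there are $u_i\in\RR^\alpha$ and $v_j\in\RR^\beta$ with
\[
x_i^Ty_j=\sum_{t=1}^sF_t(u_i,v_j)^2\qquad\text{for all }i,j\in[N],
\]
then $N\le2(\alpha+n)(\beta+n)$.
\end{theorem}

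\begin{proof}
First let $K\subseteq\RR$ be any field of transcendence degree $\tau$ over $\QQ$. If $c$ of the
vectors $x_i$ are not generic over $K$, then their $cn$ independent coordinates lie in a field
of transcendence degree at most $\tau+c(n-1)$. Hence $c\le\tau$. The same holds for the $y_j$.

Put $\xi_i=(x_i,u_i)$, $\eta_j=(y_j,v_j)$, $\gamma=\alpha+n$, and
\[
\Phi(K)=\sum_{j=1}^N\td(\eta_j/K).
\]
We build fields $\QQ=K_0\subseteq K_1\subseteq\cdots$ such that $K_l$ has transcendence degree
at most $l\gamma$. As long as $l\gamma<N$, some $x_i$ is generic over $K_l$, and we set
$K_{l+1}=K_l(\xi_i)$. At least $N-l\gamma$ of the $y_j$ are generic over $K_l$. For each of
them, Lemma~\ref{lem:dependence} shows that the corresponding term of $\Phi$ drops by at least
one. No term increases, so $\Phi(K_l)-\Phi(K_{l+1})\ge N-l\gamma$. Summing over $l$,
\[
N(\beta+n)\ \ge\ \Phi(\QQ)\ \ge\sum_{0\le l<N/\gamma}(N-l\gamma)\ \ge\
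\int_0^{N/\gamma}(N-l\gamma)\,dl\ =\ \frac{N^2}{2\gamma}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:open}
Let $\Omega_1,\Omega_2\subseteq\RR^n$ be nonempty open sets with $x^Ty\ge0$ for all
$x\in\Omega_1$ and $y\in\Omega_2$. For every $N$ there is a dense open set of tuples
$(x_1,\dots,x_N,y_1,\dots,y_N)\in\Omega_1^N\times\Omega_2^N$ for which $M=(x_i^Ty_j)$ satisfies
\[
\rk{a,b}(M)\ge\sqrt{\frac N{2ab}}-n\quad\text{if }ab<n,\qquad
\rkC{a,b}(M)\ge\sqrt{\frac N{8ab}}-n\quad\text{if }2ab<n.
\]
\end{corollary}

\begin{proof}
Tuples with algebraically independent coordinates are dense. For such a tuple put
$m=\rk{a,b}(M)$, and apply Theorem~\ref{thm:generic} to \eqref{eq:UV} with $s=ab$,
$\alpha=am$ and $\beta=bm$. We get $N\le2(am+n)(bm+n)\le2ab(m+n)^2$. In the Hermitian case
take $s=2ab$, $\alpha=2am$ and $\beta=2bm$. The bounds persist in a neighborhood of the tuple
by Lemma~\ref{lem:closed}, whose proof applies equally to Hermitian factors.
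\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:main}]
(i) Identify the symmetric $k\times k$ matrices with $\RR^n$ by an orthonormal basis, and let
$\Omega_1=\Omega_2$ be the positive definite cone. The dense open set of
Corollary~\ref{cor:open} contains a tuple of rational matrices $A_i,B_j$ in which both
families span $\RR^n$. Then $M=(\langle A_i,B_j\rangle)$ is positive and rational, and has
rank $n$. A psd factorization of size $k-1$ would give $\rank M\le\binom k2$, so
$\rankpsd(M)=k$. Clearing denominators changes none of the ranks.

(ii) Only the lower bound remains. If $\mu=k$, it follows from
$f(k;a,b)\ge\rankpsd(I_k)=k\ge n/k$. Otherwise we may assume $\mu=a$. Put $m=f(k;a,b)$. A
factor of size at most $m$ has rank at most $m$, so $f(k;a,m)\le m$. By (i), this forces
$am\ge n$.
\end{proof}

\section{Relationships between ranks}\label{sec:relations}

\subsection{Comparisons between ranks}
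A nonnegative matrix of rank one is the Hadamard square of a matrix of rank one. Therefore
\begin{equation}\label{eq:nonneg}
\rank_+(M)\le n\quad\Longrightarrow\quad h_n(M)\le n.
\end{equation}
With this we can compare any two of the ranks $\rk{a,b}$. They form an infinite strict
hierarchy between square root rank and psd rank, whose levels are indexed by the product $ab$.

\begin{corollary}
If $ab\ge a'b'$, then $\rk{a,b}(M)\le a'b'\,\rk{a',b'}(M)$ for all $M$. If $ab<a'b'$, then
$\rk{a,b}$ is not bounded by any function of $\rk{a',b'}$.
\end{corollary}

\begin{proof}
The first claim follows from Proposition~\ref{prop:hadamard} and $h_{ab}\le h_{a'b'}$. For the
second, apply Corollary~\ref{cor:open} to the open orthant in dimension $n=a'b'$. The
resulting matrices have unbounded $\rk{a,b}$, and $\rk{a',b'}\le n$ by \eqref{eq:nonneg}.
\end{proof}

\subsection{Dependence on the cone and the field}
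The number $\binom{k+1}2$ in Theorem~\ref{thm:main} is the dimension of $\PSD^k$. The same
rule holds for the orthant and for the Hermitian psd cone.

\begin{theorem}\label{thm:table}
Each of $\rk{a,b}$ and $\rkC{a,b}$ is bounded on a class of matrices in
Table~\ref{table:thresholds} if and only if the corresponding inequality holds.
\end{theorem}

\begin{table}[ht]
\caption{Thresholds for the ranks of the factors}\label{table:thresholds}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{c||c|c}
class of matrices & $\rk{a,b}$ is bounded & $\rkC{a,b}$ is bounded\\ \hline
$\rank_+\le k$ & $ab\ge k$ & $2ab\ge k$\\
$\rankpsd\le k$ & $ab\ge\binom{k+1}2$ & $2ab\ge\binom{k+1}2$\\
$\rankpsdC\le k$ & $ab\ge k^2$ & $2ab\ge k^2$
\end{tabular}
\end{table}

\begin{proof}
Let $n$ be the dimension of the cone, which is $k$, $\binom{k+1}2$ or $k^2$. Necessity follows
from Corollary~\ref{cor:open}, applied to the interior of the cone. For sufficiency,
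Proposition~\ref{prop:hadamard} shows that it is enough to bound $h_n$ on each class. For the
first two classes this is done by \eqref{eq:nonneg} and \eqref{eq:triangular}. For the third,
write $A=LL^*$ and $B=RR^*$, where $L$ is lower triangular, $R$ is upper triangular, and both
have real diagonals. Then $L^*R$ is upper triangular with a real diagonal. So
$\trace(AB)=\|L^*R\|^2$ is a sum of $k+2\binom k2=k^2$ squares of real functions, each of
width at most $2k$. Hence $h_{k^2}\le2k^3$.
\end{proof}

\begin{example}
Let $M_{n,L}$ be the matrix with rows and columns indexed by $[L]^n$ and with entries $x^Ty$.
Its nonnegative rank is at most $n$. If $ab<n$, then $\rk{a,b}(M_{n,L})\to\infty$ as
$L\to\infty$. Indeed, the vectors in Corollary~\ref{cor:open} can be taken positive, rational
and distinct, and after scaling they index a submatrix of $M_{n,L}$ for all large $L$.

In the same way $\rkC{1,1}(M_{3,L})\to\infty$. Now $\rkC{1,1}(M)$ is the phaseless rank of the
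entrywise square root of $M$, which is an upper bound for $\rankpsdC(M)$
\cite[Proposition~3.3]{GG21}. So this upper bound can be arbitrarily large on matrices of
nonnegative rank three. By Table~\ref{table:thresholds}, the same is true on matrices of psd
rank two. $\lozenge$
\end{example}

For matrices of bounded nonnegative rank, the threshold can be lowered to the usual rank.

\begin{proposition}\label{prop:polyhedral}
If $\rank(M)=n$, $\rank_+(M)=k$ and $ab\ge n$, then $\rk{a,b}(M)\le n2^k$.
\end{proposition}

\begin{proof}
Let $M=PQ$ be a nonnegative factorization of size $k$. Consider the cone of all $z\in\RR^k_+$
such that $z^TQ$ lies in the row space of $M$. Its extreme rays are determined by their
supports, so there are at most $2^k$ of them. Their images under $z\mapsto z^TQ$ give at most
$2^k$ nonnegative vectors $g_e$ in the row space, which generate a cone containing all rows of
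$M$. By Carath\'eodory's theorem, row $i$ equals $\sum_{t=1}^n\lambda_{it}g_{e(i,t)}$ with
$\lambda_{it}\ge0$. Let $F_t$ be the matrix whose $i$th row is the entrywise square root of
$\lambda_{it}g_{e(i,t)}$. Then $\rank F_t\le2^k$ and $M=\sum_tF_t\circ F_t$. Now apply
Proposition~\ref{prop:hadamard}.
\end{proof}

\subsection{Geometric interpretation}
Let $K\subset\RR^d$ be a convex body with the origin in its interior, and let $K^\circ$ be its
polar. Consider a \emph{psd lift} $K=\pi(\PSD^m\cap\cL)$, where $\cL$ is an affine subspace
and $\pi$ is linear. A \emph{certificate} for $y\in K^\circ$ is a matrix $B\in\PSD^m$ with
$1-y^T\pi(A)=\langle A,B\rangle$ for all $A\in\cL$. It proves that $y^Tx\le1$ on $K$. The
following inequality does not involve the size $m$ of the lift.

\begin{corollary}
Suppose that every point in some nonempty open subset of $K$ has a preimage of rank at most
$a$ in $\PSD^m\cap\cL$. Suppose also that every point in some nonempty open subset of
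$K^\circ$ has a certificate of rank at most $b$. Then
\[
ab\ge d+1.
\]
Conversely, if $ab\ge d+1$ and $K$ is a polytope, then $K$ has a lift in which these rank
bounds hold on all of $K$ and $K^\circ$.
\end{corollary}

\begin{proof}
Let $x$ and $y$ range over the two open sets, with preimages $A$ and certificates $B$ as in
the statement, and let $\lambda,\nu>0$. The vectors $\lambda(1,x)$ and $\nu(1,-y)$ fill open
subsets of $\RR^{d+1}$, and their inner product is $\langle\lambda A,\nu B\rangle$. So every
matrix formed from these vectors has $\rk{a,b}\le m$. Corollary~\ref{cor:open} with large $N$
gives $ab\ge d+1$.

For the converse, write each $x\in K$ as a convex combination
$\sum_{t=0}^d\lambda_t(x)v_t(x)$ of vertices. Then $1-x^Ty$ is the sum of the squares of the
$d+1$ functions $\sqrt{\lambda_t(x)(1-v_t(x)^Ty)}$ on $K\times K^\circ$. The rank of each is at
most the number of vertices. The stacking construction of Proposition~\ref{prop:hadamard}
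gives psd matrices $A(x)$ and $B(y)$, of a fixed size and of ranks at most $a$ and $b$, with
$1-x^Ty=\langle A(x),B(y)\rangle$. As in \cite{GPT13}, let $\cL$ consist of the symmetric
matrices $A$ for which some $x\in\RR^d$ satisfies $1-x^Ty=\langle A,B(y)\rangle$ for all
$y\in K^\circ$. This $x$ is unique and depends affinely on $A$. Since $0\notin\cL$, the map
$A\mapsto x$ extends to a linear map $\pi$. It sends $\PSD^m\cap\cL$ onto $K^{\circ\circ}=K$.
\end{proof}

\section{Open questions}\label{sec:open}

\subsection{Growth below the threshold}
For fixed $k,a,b$ below the threshold, the largest value of $\rk{a,b}$ on $N\times N$ matrices
of psd rank $k$ lies between $\Omega(\sqrt N)$ and $N$. The prime matrices attain $N$ when
$a=b=1$. We do not know the correct order in any other case.

\begin{problem}
If $1<ab<\binom{k+1}2$, are there $N\times N$ matrices of psd rank $k$ with
$\rk{a,b}=\Omega(N)$?
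\end{problem}

\subsection{Matrices of small rank}
The matrices in Theorem~\ref{thm:main}(i) have the largest rank that their psd rank allows.
Proposition~\ref{prop:polyhedral} suggests that the usual rank may be the relevant parameter
in general.

\begin{problem}
Is $\rk{a,b}(M)$ bounded by a function of $\rankpsd(M)$ whenever $ab\ge\rank(M)$?
\end{problem}

\subsection{Approximate factorizations}
Our lower bounds concern exact factorizations. If a fixed additive error is allowed in a
matrix with entries in $[0,1]$, then factors of rank one suffice, with size polynomial in the
rank \cite[proof of Theorem~5.1]{Bar12}. That argument does not control the relative error in
small entries.

\begin{problem}
Fix $0<\varepsilon<1$. For which $a$ and $b$ is every matrix of psd rank $k$ within an
entrywise factor $1\pm\varepsilon$ of a matrix whose $\rk{a,b}$ is bounded in terms of $k$
and $\varepsilon$?
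\end{problem}

\begin{thebibliography}{FGPRT15}

\bibitem[Ave19]{Ave19}
G.~Averkov.
\newblock Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization.
\newblock {\em SIAM Journal on Applied Algebra and Geometry}, 3(1):128--151, 2019.

\bibitem[Bar12]{Bar12}
A.~Barvinok.
\newblock Approximations of convex bodies by polytopes and by projections of spectrahedra.
\newblock arXiv:1204.0471, 2012.

\bibitem[Ben17]{Ben17}
O.~Benoist.
\newblock On Hilbert's 17th problem in low degree.
\newblock {\em Algebra \& Number Theory}, 11(4):929--959, 2017.

\bibitem[Bha26]{Bha26}
A.~Bhardwaj.
\newblock Rank-sensitive vertex bounds for semidefinite lifts.
\newblock arXiv:2610.04498, 2026.

\bibitem[BRS11]{BRS11}
B.~Barak, P.~Raghavendra, and D.~Steurer.
\newblock Rounding semidefinite programming hierarchies via global correlation.
\newblock In {\em Proceedings of FOCS}, pages 472--481, 2011.

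\bibitem[Dim92]{Dim92}
A.~Dimca.
\newblock {\em Singularities and Topology of Hypersurfaces}.
\newblock Springer, 1992.

\bibitem[DLP80]{DLP80}
Z.~D. Dai, T.~Y. Lam, and C.~K. Peng.
\newblock Levels in algebra and topology.
\newblock {\em Bulletin of the American Mathematical Society}, 3(2):845--848, 1980.

\bibitem[Faw19]{Faw19}
H.~Fawzi.
\newblock On representing the positive semidefinite cone using the second-order cone.
\newblock {\em Mathematical Programming}, 175:109--118, 2019.

\bibitem[FGPRT15]{FGPRT}
H.~Fawzi, J.~Gouveia, P.~A. Parrilo, R.~Z. Robinson, and R.~R. Thomas.
\newblock Positive semidefinite rank.
\newblock {\em Mathematical Programming}, 153(1):133--177, 2015. arXiv:1407.4095.

\bibitem[FRT12]{FRT12}
S.~Fiorini, T.~Rothvo{\ss}, and H.~R. Tiwary.
\newblock Extended formulations for polygons.
\newblock {\em Discrete \& Computational Geometry}, 48(3):658--668, 2012.

\bibitem[GG21]{GG21}
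A.~P. Goucha and J.~Gouveia.
\newblock The phaseless rank of a matrix.
\newblock {\em SIAM Journal on Applied Algebra and Geometry}, 5(3), 2021. arXiv:1909.02417.

\bibitem[GPT13]{GPT13}
J.~Gouveia, P.~A. Parrilo, and R.~R. Thomas.
\newblock Lifts of convex sets and cone factorizations.
\newblock {\em Mathematics of Operations Research}, 38(2):248--264, 2013.

\bibitem[GRT13]{GRT13}
J.~Gouveia, R.~Z. Robinson, and R.~R. Thomas.
\newblock Polytopes of minimum positive semidefinite rank.
\newblock {\em Discrete \& Computational Geometry}, 50(3):679--699, 2013.

\bibitem[GRT15]{GRT15}
J.~Gouveia, R.~Z. Robinson, and R.~R. Thomas.
\newblock Worst-case results for positive semidefinite rank.
\newblock {\em Mathematical Programming}, 153(1):201--212, 2015.

\bibitem[HL73]{HL73}
H.~A. Hamm and L\^e D\~ung Tr\'ang.
\newblock Un th\'eor\`eme de Zariski du type de Lefschetz.
\newblock {\em Annales scientifiques de l'\'Ecole Normale Sup\'erieure (4)}, 6:317--355, 1973.

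\bibitem[Lan02]{Lan02}
S.~Lang.
\newblock {\em Algebra}.
\newblock Springer, revised third edition, 2002.

\bibitem[LT12]{LT12}
T.~Lee and D.~O. Theis.
\newblock Support-based lower bounds for the positive semidefinite rank of a nonnegative matrix.
\newblock arXiv:1203.3961, 2012.

\bibitem[LW14]{LW14}
T.~Lee and Z.~Wei.
\newblock The square root rank of the correlation polytope is exponential.
\newblock arXiv:1411.6712, 2014.

\bibitem[MS74]{MS74}
J.~W. Milnor and J.~D. Stasheff.
\newblock {\em Characteristic Classes}.
\newblock Princeton University Press, 1974.

\bibitem[Sch18]{Sch18}
C.~Scheiderer.
\newblock Spectrahedral shadows.
\newblock {\em SIAM Journal on Applied Algebra and Geometry}, 2(1):26--44, 2018.

\bibitem[VGG18]{VGG18}
A.~Vandaele, F.~Glineur, and N.~Gillis.
\newblock Algorithms for positive semidefinite factorization.
\newblock {\em Computational Optimization and Applications}, 71(1):193--219, 2018.

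\end{thebibliography}

\end{document}
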